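# Sampling Limits for the Global Stabilization of a Class of Partially Known Positive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mailleret, Gouzé and Bernard showed that positive systems $\dot x=uf(x)+c\psi(x)$ with a concave cooperative known part are globally stabilized by an input proportional to the unknown, continuously measured rate $\psi$. We determine how sparse this measurement can be made. We assume that $Df$ is bounded and that $\psi$ is bounded, $C^1$ and $L$-Lipschitz. We allow every deterministic sample-and-hold controller, and we ask for global convergence and for stability uniform in $\psi$. If $c$ is not an eigenvector of $Df$ at the set point, the critical sampling period is of order $1/L$ as $L\to\infty$. If $f$ is affine and $c$ is an eigenvector, as in a stirred tank reactor, it is $(\ln L+O(1))/L$ when $|c|=1$. In both cases, holding the proportional input between samples attains the limit to the stated accuracy. In the second case, sampling the whole state instead of the rate allows only periods $O(1/L)$.

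**Keywords:** positive systems, partially known systems, sampled-data control, limits of feedback.

## 1 Introduction

In many biological and chemical processes the transport terms are well known, while the reaction rate is known only through a sensor. This leads to positive systems of the form

$$\dot x=uf(x)+c\psi(x),\qquad y=\psi(x),\qquad u\ge0, \tag{1}$$

with $f$ and $c$ known and $\psi$ unknown. Extending a bioreactor result of Mailleret et al. (2004), Mailleret et al. (2006) proved that $u=\gamma y$ globally stabilizes a large class of such systems, whatever the positive function $\psi$. Their argument is a change of time, and it needs the input to copy the output at every instant.

In this paper we ask how far that requirement can be relaxed. Given a Lipschitz bound $L$ on $\psi$, how long may a controller wait between two readings of $y$? Stabilizing designs with piecewise constant inputs exist for particular bioreactors (Mairet and Gouzé, 2014; Mazenc et al., 2016; Borisov et al., 2020). Limits valid for all controllers are known when the *state* of an uncertain scalar system is sampled, and they are of order $1/L$ (Xue and Guo, 2002). We know of no such limit when the sampled quantity is the unknown function itself. We find two regimes, of orders $1/L$ and $(\ln L)/L$. For affine $f$, an eigenvector test decides which one occurs.

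Section 2 defines the controllers. Section 3 introduces the systems and treats the first regime, where the obstruction is an oscillation that the samples do not detect. Section 4 treats the second regime, where we build an unfavourable rate in response to the controller's decisions. Examples and a discussion close the paper.

## 2 Preliminaries

### 2.1 Notations

Inequalities between vectors or matrices are componentwise, and $x\gg0$ means that every component is positive. A matrix is *Metzler* if its off-diagonal entries are nonnegative. We write $|\cdot|$ for the Euclidean norm, $Df$ for the Jacobian and $D^+$ for the upper right derivative. Smooth means $C^\infty$.

### 2.2 Sampled-data controllers

**Definition 1 ($h$-controller).** Let $t_0=0$. At time $t_k$ an *$h$-controller* reads $y_k=\psi(x(t_k))$. It then chooses a time $t_{k+1}\ge t_k+h$ and a value $u_k\ge0$, which is applied on $[t_k,t_{k+1})$. Both are arbitrary functions of $y_0,\dots,y_k$. A *state $h$-controller* reads $x(t_k)$ in place of $y_k$.

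No continuity or bound on memory is required. The controller may depend on all the data except $\psi$ and $x(0)$. The simplest example is the *held law*

$$t_k=kh,\qquad u_k=\gamma y_k. \tag{2}$$

## 3 Main result

### 3.1 The systems under study

Fix a gain $\gamma>0$ and put $g=\gamma f+c$.

**Hypotheses (H).**

1. $f$ is smooth, $f(0)\ge0$, and $Df$ is Metzler on $\mathbb R^n_+$.
2. $0\le x\le x'$ implies $Df(x)\ge Df(x')$.
3. $g(0)\gg0$, and $g(x^\star)=0$ for some $x^\star\gg0$.
4. $Df$ is bounded on $\mathbb R^n_+$, and $|c|=1$.

We write $A=Dg(x^\star)$. The unknown rate belongs to the set $\Psi_L$ of $C^1$ functions on $\mathbb R^n_+$ such that

$$0<\psi(x)\le2\ \text{ for }x\gg0,\qquad c_i\psi(x)\ge0\ \text{ when }x_i=0,\qquad |\nabla\psi|\le L.$$

These conditions give $\dot x_i\ge-(Cu+L)x_i$ for some constant $C$. Closed-loop trajectories starting at $x(0)\gg0$ therefore remain strongly positive, and they exist for all time.

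**Definition 2 (Stabilization).** A controller *stabilizes* $\Psi_L$ if the following two properties hold.

- **(S)** For every $\varepsilon>0$ there is $\delta>0$ such that, for all $\psi\in\Psi_L$, $|x(0)-x^\star|\le\delta$ implies $|x(t)-x^\star|\le\varepsilon$ for all $t\ge0$.
- **(C)** $x(t)\to x^\star$ for every $\psi\in\Psi_L$ and every $x(0)\gg0$.

The *critical period* $h^\star(L)$ is the supremum of those $h$ for which some $h$-controller stabilizes $\Psi_L$.

Fix a smooth function $\chi:\mathbb R^n_+\to[0,1]$ that vanishes exactly on the boundary, equals $1$ on $\{x\ge x^\star/2\}$, and has $|\nabla\chi|\le B$ for some $B$. Then $\chi\in\Psi_L$ for $L\ge B$.

Call an $h$-controller *resting* if it applies $u_k=\gamma$ as long as all its samples equal $1$. For $L\ge B$, property (S) implies that the controller is resting. Indeed, for $\psi=\chi$ the trajectory from $x^\star$ must stay at $x^\star$, where $f(x^\star)=-c/\gamma$.

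### 3.2 Main result

**Theorem 1.** *Let Hypotheses H hold.*

*(i) There is $\kappa_1>0$ such that the held law stabilizes $\Psi_L$ whenever $Lh\le\kappa_1$.*

*(ii) Suppose that $c$ is not an eigenvector of $A$. There are $\kappa_2,L_0,r_0>0$ such that, if $L\ge L_0$ and $Lh\ge\kappa_2$, no $h$-controller has property (S). More precisely:*

- *For every resting $h$-controller and every $\delta>0$, some smooth $\psi\in\Psi_L$ gives a trajectory that starts within $\delta$ of $x^\star$ and reaches distance $r_0$ from it.*
- *One smooth $\psi\in\Psi_L$ gives, for all resting controllers with $t_k=kh$, a periodic trajectory that stays at distance at least $r_0$ from $x^\star$.*

*The constants depend only on $f,c,\gamma$. In case (ii), $\kappa_1/L\le h^\star(L)\le\kappa_2/L$ for $L\ge L_0$.*

The proof rests on three lemmas. Put

$$\|z\|=\max_i\frac{|z_i|}{x_i^\star},\qquad V=\|x-x^\star\|,\qquad \alpha=\min_i\frac{g_i(0)}{x_i^\star}>0.$$

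**Lemma 1.** *Let $x(t)\in\mathbb R^n_+$ solve $\dot x=b\,(g(x)+ce(t))$, with $b>0$ constant and $e$ continuous. Then*

$$D^+V\le b\,(-\alpha V+\|c\|\,|e|).$$

*In particular, $A$ is Hurwitz.*

**Proof (Lemma 1).** By H-2 the function $s\mapsto g_i(sx^\star)$ is concave, and it vanishes at $s=1$. It is therefore at least $(1-s)g_i(0)$ on $[0,1]$, and at most $(1-s)g_i(0)$ for $s\ge1$.

If $x_i=(1+V)x_i^\star$, then $x\le(1+V)x^\star$, and H-1 gives

$$g_i(x)\le g_i((1+V)x^\star)\le-Vg_i(0).$$

If $x_i=(1-V)x_i^\star$, then $V\le1$, and in the same way $g_i(x)\ge Vg_i(0)$. Applying these bounds to the indices at which $V$ is attained proves the inequality. For $e=0$ it gives exponential stability, so $A$ is Hurwitz. □

The held input is small when $y_k$ is small. The next lemma shows that the system nevertheless cannot stall.

**Lemma 2.** *Apply the held law, with any $h>0$ and $\psi\in\Psi_L$. Every bounded trajectory with $x(0)\gg0$ satisfies $\sum_k y_k=\infty$.*

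**Proof (Lemma 2).** On $[t_k,t_{k+1})$ put $e=y/y_k-1$. Then

$$\dot x=y_k\,(g(x)+ce),\qquad \dot e=\nabla\psi(x)\cdot(g(x)+ce),\qquad e(t_k)=0. \tag{3}$$

Thus $e$ is bounded and $|\dot x|\le Cy_k$. Suppose that $\sum y_k<\infty$. Then $x(t)$ tends to a point $\bar x$ with $\psi(\bar x)=0$, so $I=\{i:\bar x_i=0\}$ is not empty. For $i\in I$ we have $g_i(\bar x)\ge g_i(0)>0$. Since $\bar x$ minimizes $\psi$ on the orthant, $q=\nabla\psi(\bar x)$ is nonnegative and vanishes outside $I$.

As $k\to\infty$, the functions $e(t_k+\cdot)$ converge uniformly to the solution of

$$\dot{\bar e}=q\cdot g(\bar x)+(q\cdot c)\bar e,\qquad \bar e(0)=0.$$

If $q\ne0$, then $\bar e(h)>0$. Hence $y_{k+1}>y_k$ for large $k$, contradicting $y_k\to0$. If $q=0$, then $e\to0$. Hence $\dot x_i>0$ for large $t$ and $i\in I$, contradicting $x_i\to0$. □

The third lemma constructs the undetected trajectories.

**Lemma 3.** *Suppose that $c$ is not an eigenvector of $A$. There are $d_0,r_0,C_0>0$ with the following property. Take $\delta>0$, $0<d\le d_0$, and a grid in $\mathbb R$ whose gaps lie in $[d,2d]$. Then there are a smooth $E:\mathbb R^n\to[-\frac12,\frac12]$ with $|\nabla E|\le C_0/d$, and a solution of*

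$$\dot x=g(x)+cE(x),\qquad 0\le t\le T,$$

*such that $x(t)\ge x^\star/2$, $E(x(t))=0$ at the grid times, and*

$$|x(0)-x^\star|\le\delta,\qquad |x(T)-x^\star|\ge r_0. \tag{4}$$

*For a uniform grid, (4) may be replaced by the requirement that $x$ be periodic, with period a multiple of the grid step, and that $|x(t)-x^\star|\ge r_0$ for all $t$.*

**Proof (Lemma 3).** We force the system with a signal that vanishes on the grid. We then show that this signal is a Lipschitz function of the resulting state.

*Step 1: choice of a frequency.* For $\mu\ge0$ and $\omega>0$, set

$$z=((\mu+i\omega)I-A)^{-1}c,\qquad X(\vartheta)=\operatorname{Re}(ze^{i\vartheta}),\qquad W(\vartheta,m)=AX(\vartheta)+mc\cos\vartheta.$$

We seek $\mu,\omega,b>0$ such that

$$|X(\vartheta)|\ge b,\qquad |W(\vartheta,m)|\ge b\qquad(\vartheta\in\mathbb R,\ 0\le m\le2). \tag{5}$$

By compactness, it suffices to find $\omega$ such that $X$ and $W$ never vanish when $\mu=0$. In that case

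$$\omega X'=AX+c\cos\vartheta,\qquad W=\omega X'+(m-1)c\cos\vartheta. \tag{6}$$

Suppose that $z=\zeta v$ with $\zeta\in\mathbb C$ and $v$ real. Then $c/\zeta=i\omega v-Av$, so both $v$ and $Av$ are multiples of $c$, which is excluded. Hence $\operatorname{Re}z$ and $\operatorname{Im}z$ span a plane $\Pi$, and $X$ and $X'$ never vanish.

If $c\notin\Pi$, then $W\ne0$ by (6). If $c\in\Pi$, then (6) shows that $\Pi$ is $A$-invariant, so $\Pi=\operatorname{span}(c,Ac)$. Any $\omega$ therefore works unless this span is invariant.

If it is invariant, then $A^2c+a_1Ac+a_0c=0$, with $a_0,a_1>0$ because $A$ is Hurwitz. Take $\omega=\sqrt{a_0}$. Then $z=(Ac+a_1c+i\omega c)/(i\omega a_1)$, and

$$a_1W=(Ac+ma_1c)\cos\vartheta-\omega c\sin\vartheta.$$

This never vanishes, since $c$ and $Ac$ are independent.

Fix $\mu,\omega,b$ satisfying (5). The constants below do not depend on $d$, on the grid, or on the parameters $\epsilon$ and $T$.

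*Step 2: a growing spiral.* Choose a smooth function $m:\mathbb R\to[0,2]$ that vanishes on the grid, has mean $1$ on each grid interval, and satisfies $|\dot m|\le C/d$. Put

$$N(t)=\epsilon e^{\mu(t-T)},\qquad e(t)=N(t)m(t)\cos\omega t.$$

Solve $\dot x=g(x)+ce(t)$ on $[-1,T+1]$, starting from $x^\star+N(-1)X(-\omega)$. Lemma 1 gives $|x-x^\star|\le CN$. For small $\epsilon$ we thus have $x\ge x^\star/2$ and $|e|\le\frac12$.

The function $N(t)X(\omega t)$ solves $\dot\xi=A\xi+cN\cos\omega t$. Its difference from $x(t)-x^\star$ is

$$\int_{-1}^t e^{A(t-s)}\big[(m(s)-1)\,cN(s)\cos\omega s+O(N(s)^2)\big]\,ds.$$

The function $m-1$ has a primitive bounded by $2d$, and $A$ is Hurwitz. Integration by parts, followed by substitution in the differential equation, gives

$$x-x^\star=N\,[X(\omega t)+O(d+\epsilon)],\qquad \dot x=N\,[W(\omega t,m(t))+O(d+\epsilon)]. \tag{7}$$

*Step 3: separation of the points of the spiral.* We claim that, for small $d+\epsilon$,

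$$|x(t)-x(s)|\ge C^{-1}N(t)\min(1,t-s)\qquad(s<t). \tag{8}$$

The segment $\{W(\omega t,m):0\le m\le2\}$ is at distance at least $b$ from $0$. Some unit vector $\nu$ therefore satisfies $\nu\cdot W(\omega t,m)\ge b$ on this segment. By uniform continuity there is a fixed $\tau\in(0,1]$ such that $\nu\cdot W(\omega s,m)\ge b/2$ for $t-\tau\le s\le t$ and $0\le m\le 2$. By (7), $\nu\cdot\dot x(s)\ge bN(s)/4$ at these times. This proves (8) for $t-s\le\tau$.

For $t-s\ge\tau$, put $\zeta=1-e^{-(\mu+i\omega)(t-s)}$. By (7),

$$x(t)-x(s)=N(t)\,[\operatorname{Re}(ze^{i\omega t}\zeta)+O(d+\epsilon)].$$

The first term in the bracket has norm at least $b|\zeta|\ge b(1-e^{-\mu\tau})$. This completes the proof of (8).

Fix $\epsilon$ and $d_0\le1$ small enough for these estimates. Then (7) gives (4), with $r_0=b\epsilon/2$ and $T$ large.

*Step 4: the signal is a function of the state.* For $s<t$ we have

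$$|e(t)-e(s)|\le(C/d)\,N(t)\min(1,t-s).$$

By (8), $x$ traces a smooth embedded arc, and the map $x(t)\mapsto e(t)$ has a Lipschitz constant $Q\le C/d$ on it. Extend this map to a $Q$-Lipschitz function $E_1:\mathbb R^n\to[-\frac12,\frac12]$, by truncating $\inf_t\{e(t)+Q|\cdot-x(t)|\}$ (McShane, 1934).

It remains to smooth $E_1$ without changing it on $\Gamma=x([0,T])$. For small $\rho$, the nearest-point projection $\pi$ onto the longer arc is smooth on the $\rho$-neighbourhood of $\Gamma$, with $|D\pi|\le2$. There $E_2=E_1\circ\pi$ is smooth. If $E_3$ is a mollification of $E_1$ at radius $\rho$, then $|E_2-E_3|\le2Q\rho$ on this neighbourhood. Take a smooth cutoff $\theta$ supported in it, with $\theta=1$ on $\Gamma$ and $|\nabla\theta|\le2/\rho$. Then

$$E=\theta E_2+(1-\theta)E_3$$

satisfies $|E|\le\frac12$, $|\nabla E|\le6Q$, and $E(x(t))=e(t)$ on $[0,T]$.

*Step 5: the periodic version.* For a uniform grid, take $m$ periodic, $\mu=0$ and $N\equiv\epsilon$. Change $\omega$ by $O(d)$ so that $T=2\pi/\omega$ is a multiple of the grid step. The bounds (5) hold uniformly under this change, possibly with a smaller $b$.

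By Lemma 1, the box $\{V\le2\epsilon\|c\|/\alpha\}$ is positively invariant. Brouwer's theorem gives a $T$-periodic solution in it. Integrating from $-\infty$ in Step 2 gives (7). Any two points of the orbit correspond to times with $0\le t-s\le T/2$, and $|\zeta|$ is bounded below for $\tau\le t-s\le T/2$. Steps 3 and 4 therefore apply to the closed orbit. Finally, (7) gives $|x(t)-x^\star|\ge b\epsilon/2$ for all $t$. □

**Proof (Theorem 1).** (i) By H-4, $|g(x)|\le GV$ for some $G$. Choose $\kappa_1$ so that $\|c\|G(e^{\kappa_1}-1)=\alpha/2$. Let $\bar V$ be the maximum of $V$ on $[t_k,t_{k+1}]$. By (3), $|e|\le(e^{Lh}-1)G\bar V$, so Lemma 1 gives

$$V(t)\le\theta V(t_k)+(1-\theta)\bar V/2,\qquad \theta=e^{-\alpha y_k(t-t_k)}.$$

Evaluating at a maximum point shows that $\bar V\le V(t_k)$. This proves (S) and boundedness. It also gives

$$V(t_{k+1})\le\tfrac12\,(1+e^{-\alpha hy_k})\,V(t_k).$$

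Since $y_k\le2$, and $\sum y_k=\infty$ by Lemma 2, property (C) follows.

(ii) Put $\kappa_2=2C_0$ and $d=\kappa_2/L\le h$. Take $L_0\ge\max(4B,\kappa_2/d_0)$. Given a resting controller, consider the times it chooses when every sample equals $1$. Subdivide the intervals between them, and add negative times, to obtain a grid with gaps in $[d,2d]$.

Take $E$ from Lemma 3 and put $\psi=\chi\,(1+E)$. Then $|\nabla\psi|\le2B+L/2\le L$, so $\psi\in\Psi_L$. The trajectory in Lemma 3 solves (1) with $u\equiv\gamma$, and its output is $1$ at every grid time. By induction on $k$, it is the closed-loop trajectory.

If $t_k=kh$, use a uniform subdivision and the periodic version of the lemma. Since (S) implies that the controller is resting, all the claims follow. □

**Remark 1.** Lemma 1 is a quantitative form of the concavity argument along rays used by Mailleret et al. (2006), who credit Smith (1986). Part (i) is an emulation result of a familiar kind; see Nešić et al. (2009). Oscillations hidden between samples are classical (Jury, 1957), and indistinguishable time-dependent disturbances are a known source of lower bounds; see for instance Zapf et al. (2026). Here the disturbance must be one fixed function of the state, with Lipschitz constant $O(1/d)$. This is the purpose of Steps 1 and 3.

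### 3.3 Comments on Hypotheses H

H-1 to H-3 are the conditions that Hypotheses H2 of Mailleret et al. (2006) impose on $f$ and $c$, written for one admissible gain. We have added bounds on $Df$, $\psi$ and $\nabla\psi$. The normalizations $|c|=1$ and $\psi\le2$ are obtained by rescaling the rate, the input and time.

The continuous law $u=\gamma y$ has properties (S) and (C) for every $L$, since its orbits do not depend on $\psi$. Definition 2 thus asks only that these two properties survive sampling.

## 4 The eigenvector case

### 4.1 Statement

If $f$ is affine and $c$ is an eigenvector of $A$, the rate drives only one coordinate. The spirals of Lemma 3 are then unavailable, and the critical period is longer.

**Theorem 2.** *Let Hypotheses H hold, with $f$ affine and $Ac=-\lambda c$, so that $\lambda>0$. There is $L_0$, depending only on $f,c,\gamma$, such that the following hold.*

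*(i) The held law stabilizes $\Psi_L$ whenever $Lh<\ln(1+L/\lambda)$. For arbitrary $h$ and $L$, it gives $\limsup_{t\to\infty}|x(t)-x^\star|\le2h$ for all $\psi\in\Psi_L$ and $x(0)\gg0$.*

*(ii) If $L\ge L_0$ and $Lh\ge\ln(L/\lambda)+16$, no $h$-controller has property (S).*

*(iii) If $L\ge L_0$ and $Lh\ge16$, no state $h$-controller has property (S).*

*Parts (ii) and (iii) remain true if $\psi$ is known to be smooth with $\psi(x^\star)=1$. By (i) and (ii),*

$$\ln(L/\lambda)\le Lh^\star(L)\le\ln(L/\lambda)+16\qquad(L\ge L_0).$$

### 4.2 The held law

**Proof (Theorem 2, part (i)).** Here constants may depend on $h$ and $L$, but not on $\psi$ or $x(0)$. Write $x-x^\star=\xi c+w$ with $w\perp c$, and let $P$ be the orthogonal projection onto $c^\perp$. On $[t_k,t_{k+1})$, with $a_k=\lambda y_k$,

$$\dot w=y_kPAw,\qquad \dot\xi=-a_k\xi+(y-y_k)+y_k\,c\cdot Aw. \tag{9}$$

The matrix $A$ is block triangular in this decomposition, so $PA$ is Hurwitz on $c^\perp$. Hence, for some $\beta>0$,

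$$\epsilon_k:=y_k\max_{[t_k,t_{k+1}]}|w|\le C|w(0)|\,y_k\exp\Big(-\beta\sum_{j<k}y_j\Big).$$

As $y_k\le2$, it follows that $\sum_k\epsilon_k\le C|w(0)|$.

Write $\xi_k=\xi(t_k)$. Differentiating (9) gives

$$\ddot\xi=(c\cdot\nabla\psi-a_k)\dot\xi+O(\epsilon_k),\qquad \dot\xi(t_k^+)=-a_k\xi_k+O(\epsilon_k).$$

Therefore

$$\xi(t)=(1-m_k(t))\,\xi_k+O(\epsilon_k),\qquad m_k(t)=a_k\int_{t_k}^t\exp\Big(\int_{t_k}^s(c\cdot\nabla\psi-a_k)\Big)ds. \tag{10}$$

The function $m_k$ increases from $0$, and

$$by_k\le m_k(t_{k+1})\le M,\qquad b=\lambda he^{-(L+2\lambda)h},\qquad M=\frac{2\lambda(e^{Lh}-1)}{L}.$$

The condition $Lh<\ln(1+L/\lambda)$ says that $M<2$. With $b'=\min(b,1-M/2)$, we then have

$$|\xi(t)|\le|\xi_k|+C\epsilon_k,\qquad |\xi_{k+1}|\le(1-b'y_k)|\xi_k|+C\epsilon_k.$$

Thus $|x(t)-x^\star|\le C|x(0)-x^\star|$, which proves (S). Lemma 2 gives $\sum y_k=\infty$, so $w\to0$. The recursion and the summability of $\epsilon_k$ give $\xi\to0$. This proves (C).

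Now let $h$ be arbitrary. If $m_k(t)>1$, then $m_k(s)=1$ at an earlier time $s$, and $\xi(s)=O(\epsilon_k)$ by (10). Since $|y-y_k|\le2$, equation (9) gives $|\xi(t)|\le2h+C\epsilon_k$. In all cases, therefore,

$$|\xi(t)|\le\max\{2h,\ (1-m_k(t))|\xi_k|\}+C\epsilon_k.$$

Since $by_k<1$, the numbers $z_k=\max(0,|\xi_k|-2h)$ satisfy $z_{k+1}\le(1-by_k)z_k+C\epsilon_k$. The trajectory is bounded, and Lemma 2 again gives $w\to0$ and $z_k\to0$. □

### 4.3 The limit for all controllers

We maintain two plants that the controller cannot tell apart. The next input sends at least one of them far into a region it has not visited. There we alter its rate in two ways that produce the same next sample.

The alteration stretches the graph of the rate horizontally. Fix a smooth nondecreasing function $\sigma$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, with $\sigma'\le1.4$. For $p>0$ and $0\le\ell\le1.4p$, put

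$$\Phi_{p,\ell}(\eta)=\eta+\ell\,\sigma(\eta/p).$$

Then $1\le\Phi_{p,\ell}'\le3$. The following lemma chooses the stretch so as to obtain a prescribed travel time.

**Lemma 4.** *Let $0<p\le R/10$, $0\le\varepsilon\le1/50$ and $\iota\in\{0,1\}$. There is $\ell\in[0.38p,1.4p]$ such that, with $q=2R/3-\iota\ell$,*

$$\int_p^q\frac{\Phi_{p,\ell}'(\eta)}{\eta-\varepsilon\ell\sigma(\eta/p)}\,d\eta=\ln\frac Rp. \tag{11}$$

**Proof (Lemma 4).** For $0\le\ell\le1.4p$ we have $0.52R\le q\le2R/3$. Hence $q>2p$ and $0.405\le\ln(R/q)\le0.66$.

Write the integral as $\ln(q/p)+\Theta(\ell)$. The function $\Phi_{p,\ell}'-1$ is nonnegative, is supported in $[p,2p]$, and has integral $\ell$. The denominator lies between $(1-1.4\varepsilon)\eta$ and $\eta$. It follows that

$$\frac{\ell}{2p}\le\Theta(\ell)\le\frac{1+\varepsilon}{1-1.4\varepsilon}\,\frac\ell p\le1.05\,\frac\ell p.$$

Equation (11) reads $\Theta(\ell)=\ln(R/q)$. Since $\Theta(0)=0$ and $\Theta(1.4p)\ge0.7$, it has a solution by continuity. This solution satisfies $\ell\ge0.405p/1.05>0.38p$. □

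**Proof (Theorem 2, parts (ii) and (iii)).** Put $\iota=0$ in case (ii) and $\iota=1$ in case (iii). Let $K=L-2B$ and $r=1/(4L)$. Throughout, $L$ is large in terms of $f,c,\gamma$. In particular $\lambda r\le1/8$ and $Lh\ge16$.

*Step 1: reduction to a line.* Call *profile* a smooth function $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=1$ and $K/3\le\phi'\le K$. On $[-r,r]$, a profile takes values in $[\frac34,\frac54]$.

Let $\operatorname{sat}:\mathbb R\to[\frac12,\frac32]$ be smooth, $1$-Lipschitz, and equal to the identity on $[\frac34,\frac54]$. Then

$$\psi(x)=\chi(x)\operatorname{sat}\big(\phi(c\cdot(x-x^\star))\big)$$

is a smooth member of $\Psi_L$ with $\psi(x^\star)=1$. The line $x=x^\star+\xi c$ is invariant. While $|\xi|\le r$, the motion on it is

$$\dot\xi=F(\xi):=\phi(\xi)-U-a\xi,\qquad U=u_k/\gamma,\quad a=\lambda U. \tag{12}$$

Suppose that a controller has property (S) for these rates. Then there is $\delta>0$ such that, for every profile, $|\xi(0)|\le\delta$ implies $|\xi(t)|<r$ for all $t$. Call *run* a profile together with such a trajectory.

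In every run, $\frac12<U<2$ at every step. Otherwise $|F|\ge3/16$ on $[-r,r]$, and the trajectory leaves this interval within time $8/(3L)<h$. Put $\Lambda=K-a$. Then $\Lambda\ge L-2B-2\lambda$, so for large $L$ we have $\varepsilon:=a/\Lambda\le1/50$ and

$$\Lambda h\ge(1-\iota)\ln(L/\lambda)+15.8. \tag{13}$$

*Step 2: the induction hypothesis.* A run is *$D$-ready at step $k$* if there is a compact interval $J$ of length at most $30D$ such that:

- $J$ contains $0$, the path $\xi([0,t_k])$, and $[\xi_k-D,\xi_k+D]$;
- $\phi'=K$ on $[\xi_k-D,\xi_k+D]$ and outside $J$.

A *$D$-pair at step $k$* consists of two such runs with the same samples up to step $k$, and with

$$|\xi_k^1-\xi_k^2|\ge D\quad\text{in case (ii)},\qquad |y_k^1-y_k^2|\ge KD\quad\text{in case (iii)}.$$

In case (iii) the two positions agree, and both profiles are $K$-Lipschitz and equal to $1$ at $0$. Thus $D\le2r$ in both cases.

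There is a $D$-pair at step $0$ with $D=\delta/4$. Take $\phi^1(\xi)=1+K\xi$, $\phi^2=\phi^1\circ\Phi_{D,D}^{-1}$ and $J=[0,5D]$, with $\xi^1(0)=(3+\iota)D$ and $\xi^2(0)=4D$.

We show that a $D$-pair at step $k$ yields a $D'$-pair at step $k+1$ with $D'\ge13D$. This will contradict the bound $D\le2r$.

*Step 3: one run travels far.* The controller chooses the same $U$ and $t_{k+1}$ for both runs. By (12), their velocities just after $t_k$ differ by at least $aD$ in case (ii), and by at least $KD$ in case (iii). Keep a run whose speed $v$ is at least half this difference. We assume that it moves to the right. The other case follows by reflection, since we use only the form $F=\phi-a\xi-\text{const}$.

We have $F'=\Lambda$ on $[\xi_k,\xi_k+D]$. The time $T_1$ needed to cross this interval satisfies

$$\Lambda T_1=\ln(1+\Lambda D/v)\le(1-\iota)\ln(L/\lambda)+\ln4.$$

Let $j=\max J$. The interval $[\xi_k+D,j]$ has length at most $28D$. At its left end $F\ge\Lambda D$, and everywhere $F'\ge K/3-a\ge\Lambda/4$. Its crossing time $T_2$ therefore satisfies

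$$\Lambda T_2\le\int_0^{28D}\frac{ds}{D+s/4}=4\ln8.$$

Beyond $j$ we have $F(\xi)=\Lambda(\xi-o)$, where $o=j-F(j)/\Lambda\le j-D$. Put $R=\xi(t_{k+1})-o$. Since $\ln4+4\ln8+\ln400<15.8$, inequality (13) gives

$$R\ge400\,(j-o)\ge400D. \tag{14}$$

*Step 4: splitting the run.* Let $p_1=R/400$ and $p_2=R/10$. Take the corresponding $\ell_i$ and $q_i$ from Lemma 4, and define

$$\phi^i\big(o+\Phi_{p_i,\ell_i}(\eta)\big)=\phi(o+\eta),\qquad i=1,2.$$

By (14), $o+p_i\ge j$. Hence $\phi^i$ is a profile, and it agrees with $\phi$ to the left of $o+p_i$, in particular on $J$. Start both new runs from the initial value of the retained run. They coincide with it until they reach $o+p_i$, when the time remaining before $t_{k+1}$ is $\Lambda^{-1}\ln(R/p_i)$.

For $\eta\ge p_i$, the velocity at $o+\Phi_{p_i,\ell_i}(\eta)$ is $\Lambda\,(\eta-\varepsilon\ell_i\sigma(\eta/p_i))$. By (11), the runs therefore arrive at

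$$\xi^i_{k+1}=o+q_i+\ell_i,\qquad y^i_{k+1}=\phi(o+q_i).$$

Moreover,

$$\ell_2-\ell_1\ge0.038R-0.0035R>R/30=:D'.$$

In case (ii), the two rates agree and the positions differ by $\ell_2-\ell_1$. In case (iii), the positions agree and the rates differ by $K(\ell_2-\ell_1)$.

It remains to check that both runs are $D'$-ready. Take $J'=[\min J,\ o+0.9R]$. By (14), its length is at most $30D+0.9R\le R=30D'$. Since $q_i+\ell_i+D'<0.9R$, it contains both paths and the $D'$-neighbourhoods of their endpoints. The new stretch ends at $o+2p_i+\ell_i$, and $q_i-D'>2p_i$. Hence $(\phi^i)'=K$ within $D'$ of $\xi^i_{k+1}$ and outside $J'$.

We have obtained a $D'$-pair with $D'\ge400D/30>13D$, as required. □

**Remark 2.** Defining an unknown function only as the trajectory enters new ground is the method of Xie and Guo (2000). For scalar systems with sampled state and drift of slope at most $L$, Xue and Guo (2002) proved stabilizability for $Lh<\ln4$ and impossibility for $Lh>7.53$; see also Guo (2002). Ren et al. (2014) lowered the second constant. Part (iii) is the analogue of these results in our setting. We include it to show that the logarithm in (i) and (ii) is due to the choice of sensor. A rate sample lets the controller nearly cancel the reaction term at time $t_k$, and the remaining velocity then needs a time $\ln(L/\lambda)/L$ to grow enough to cause an overshoot.

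**Remark 3.** The logarithm is lost if the hold in (2) is replaced by a constant delay $h$. For the profile $1+K\xi$, the law $u(t)=\gamma y(t-h)$ has characteristic equation

$$s+\lambda-K(1-e^{-sh})=0.$$

If $Lh\ge\kappa$ for a fixed $\kappa>1$, the left side is negative at a small fixed multiple of $L$ when $L$ is large. There is then a positive root.

## 5 Illustrative Examples

We apply the two theorems to the pairs $(f,c)$ in the examples of Mailleret et al. (2006), with $\gamma$ above their threshold $\beta_m$. All three have bounded $Df$. The conclusions concern rates in $\Psi_L$, and hence bounded ones.

**Example 1 (Bioreactor, with or without retention).** Let

$$f(x)=\begin{pmatrix}x_{\rm in}-x_1\\-\theta x_2\end{pmatrix},\qquad c=\begin{pmatrix}-k\\1\end{pmatrix},\qquad \gamma>k/x_{\rm in}.$$

Here $k,x_{\rm in}>0$, and $\theta\in(0,1]$ is the fraction of the biomass carried away by the flow.

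The stirred tank has $\theta=1$, and Theorem 2 applies. In the original units, let $\bar y$ bound the rate, and put $S=L|c|$ and $\bar u=\gamma\bar y$. The held law is globally stabilizing for

$$h<\frac1S\ln\Big(1+\frac{2S}{\bar u}\Big).$$

For large $L$, no $h$-controller extends this period by more than $16/S$.

If $\theta<1$, then $c$ is not an eigenvector of $Df$, and Theorem 1 applies. Any fixed amount of biomass retention thus lowers the critical period from order $(\ln L)/L$ to order $1/L$. It also changes the way the held law fails. Without retention, the asymptotic error is $O(h)$ uniformly in $L$. With retention, at every $h$, some sufficiently steep rate sustains an undetected oscillation of fixed size.

**Example 2 (Goodwin-type chain).** Here $c=(1,0,0)^T$ and $\partial f_2/\partial x_1>0$. Thus $Ac$ is not a multiple of $c$, and $h^\star(L)$ is of order $1/L$.

**Example 3 (Autocatalator).** Here $c=(-1,1/k_1,0)^T$ and $f_3(x)=x_2-x_3+k_4$. The third component of $Ac$ is nonzero, so the order is again $1/L$.

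## 6 Discussion

With continuous measurement, the law $u=\gamma y$ needs no quantitative knowledge of the rate. In both cases treated here this does not survive sampling: no positive waiting time stabilizes all bounded smooth rates in the sense of Definition 2. Once a Lipschitz bound is given, the same law is nearly optimal. Memory, identification and adaptive scheduling can gain at most a constant factor in the setting of Theorem 1(ii), and at most a factor $1+O(1/\ln L)$ in the setting of Theorem 2.

The two theorems cover every affine system satisfying H. For a nonaffine $f$ with $c$ an eigenvector of $A$, we have proved only the sufficient condition of Theorem 1(i). We have not determined the best constants. The limits concern deterministic controllers with held inputs. Theorem 2(ii) excludes uniform stability, but it does not exclude convergence for each rate taken separately. Whether randomized sampling or input pulses between samples allow longer periods remains open.
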